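# Autocorrelation Determines Local-Search Performance on the Discrete Input Landscapes of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search is a common way to optimize a trained neural network over discrete inputs, and autocorrelation is the usual statistic for anticipating how well it will do. The link between the two has been empirical. We prove an exact one. We consider infinite-width multilayer perceptrons trained on Gaussian random targets over the $k$-subsets of $[n]$, with $k=o(n)$. After a large multiple of $k$ steps, best-improvement local search achieves asymptotically the fraction $1/\sqrt{k(1-\rho)}$ of the optimal improvement over the mean, where $\rho$ is the autocorrelation of the trained network. Depth, activation, target and training affect this fraction only through $\rho$. We also compute the value reached under every spectral filter. The best filter is the Green's function of the exchange walk, and it achieves $\sqrt{\ell/k}$, where $\ell$ is the classical correlation length. Finally, filtering by neighborhood averages strictly improves on ordinary local search when $k\ge3$ is fixed and $\rho\ge1/2$, but this advantage vanishes as $k$ grows. The advantage of the Green filter does not.

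## 1 Introduction

A trained network often serves as the objective of a combinatorial problem, for instance in facility location (Patel et al., 2022) or protein design (Gelman et al., 2021). Local search is among the cheapest ways to optimize such an objective. One would like to know what fraction of the optimum it reaches, and whether searching on a smoothed copy of the network reaches more.

Since Weinberger (1990), the usual tool for the first question has been the autocorrelation of the objective along a random walk. It is summarized by the autocorrelation coefficient $1/(1-\rho)$ (Angel & Zissimopoulos, 2000) or by the correlation length $\ell$ (Stadler, 1996). Such statistics have been compared with search performance in experiments (Chicano et al., 2012), and one-step statistics have been used heuristically to predict where hill climbing stops (Collard et al., 2004).

Anonymous (2026) applied this tool to networks on cardinality-constrained sets. They proved that trained infinite-width networks have expected autocorrelation $1-O(1/n)$ when $k$ is proportional to $n$. They also proposed Filtered Local Search (FLS), which searches first on the neighborhood average of the network and then on the network itself (see also Whitley & Chen, 2012). In their experiments, solution quality increases with autocorrelation and FLS outperforms ordinary local search. Their theorems concern the spectrum of the network and leave both observations unproved.

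This paper explains both observations by computing the value that the search reaches. The closest earlier result concerns the largest average $k\times k$ submatrix of a Gaussian matrix. For fixed $k$, Gamarnik & Li (2018) proved that an alternating local search reaches $1/\sqrt2$ of the optimum, as conjectured by Bhamidi et al. (2017). Our formula gives the same constant for pairwise interactions. It also covers arbitrary mixtures of interaction orders, growing $k$, filters and training, and its proof is different. Bhamidi et al. (2025) analyze algorithms that build a Gaussian subtensor incrementally, and Winer & Hanin (2025) study the input landscapes of untrained networks by the replica method.

### 1.1 Contributions

**An exact law for local search.** We show that the quality reached by best-improvement local search is $1/\sqrt{k(1-\rho)}$ (Theorem 1). This gives a constant-factor guarantee for trained networks and identifies the constant. The proof shows that the search gives every interaction in its solution a value proportional to the variance of that interaction.

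**The performance of every filter.** We compute the quality reached by searching on any spectrally filtered copy of the network (Theorem 2). The best filter is $(I-P)^{-1}$, where $P$ is the random-walk matrix, and it reaches $\sqrt{\ell/k}$ (Theorem 3). Thus $1/(1-\rho)$ measures ordinary local search, while $\ell$ measures optimally filtered local search.

**When FLS helps.** We prove that FLS strictly improves on ordinary local search for fixed $k\ge3$ and $\rho\ge1/2$, and that the two methods perform equally as $k\to\infty$ (Theorem 3).

For fixed $k$, these results cover searches run to termination. For growing $k$, they cover $Mk$ steps for any large constant $M$, and the guarantee for ordinary local search persists afterwards by monotonicity.

## 2 Preliminaries

We describe the feasible set, then the networks and their training, and finally the search methods.

### 2.1 Feasible Set and Neighborhood Structure

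Let $\mathcal X$ be the set of $k$-subsets of $[n]$, identified with their indicator vectors. We write $x+j$ and $x-i$ for adding and removing an element. The neighbors of $x$ are the sets $x-i+j$ with $i\in x$ and $j\notin x$. Throughout, $n\to\infty$, $2\le k=o(n)$, and
$$\alpha=k/n,\qquad \Lambda=\log(n/k),\qquad v=\sqrt{2k\Lambda}.$$
All objects may depend on $n$ unless they are called fixed. Random $o(\cdot)$ terms are meant in probability, and w.h.p. means with probability tending to one.

Let $P$ be the transition matrix of the walk to a uniform neighbor, and let $\langle f,g\rangle=|\mathcal X|^{-1}\sum_xf(x)g(x)$. The eigenspaces $\mathcal E_0,\dots,\mathcal E_k$ of $P$ have projections $\Pi_r$, dimensions $d_r=\binom nr-\binom n{r-1}$, and eigenvalues
$$\lambda_r=1-\frac{r(n-r+1)}{k(n-k)},\qquad\text{so that}\qquad r\le k(1-\lambda_r)\le\frac r{1-\alpha}.\tag{1}$$
We write $\bar f$ for the average of $f$ and $\tilde f=f-\bar f$.

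### 2.2 Targets, Networks and Training

An *interaction model* with weights $w_0,\dots,w_k\ge0$ is a random function
$$F=\sum_{r}F_r,\qquad F_r(x)=\sum_{S\subseteq x,\ |S|=r}\xi_S,$$
where the $\xi_S$ are independent centered Gaussians of variance $w_{|S|}/\binom k{|S|}$. The same formula defines $F$ on smaller sets. The model is *tame* if $\sum_r(1+r^2)w_r$ is bounded and $\sup_n\sum_{r>R}r^2w_r\to0$ as $R\to\infty$.

The target $u$ is a tame interaction model whose weight of order one is bounded away from zero. Examples include Gaussian linear and quadratic functions, and the output of a wide random teacher network.

We use the infinite-width multilayer perceptron of Anonymous (2026), with fixed depth and bias multiplier $\beta>0$. We divide the input by $\sqrt k$ rather than $\sqrt n$, so that it has unit norm. The activation $\sigma$ is nonpolynomial with bounded derivatives of orders one to three, as are GELU and tanh. The initial output $f_0$ is a centered Gaussian process with covariance $\Sigma$, independent of $u$. This covariance and the tangent kernel $\Theta$ are the last terms of the recursion
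$$\Sigma^{(1)}=\Theta^{(1)}=\frac{|x\cap x'|}k+\beta^2,\qquad \Sigma^{(l)}=\mathbb E[\sigma(U)\sigma(V)]+\beta^2,\qquad\Theta^{(l)}=\Sigma^{(l)}+\mathbb E[\sigma'(U)\sigma'(V)]\,\Theta^{(l-1)},$$
where $(U,V)$ is centered Gaussian with covariance $\Sigma^{(l-1)}$ at $(x,x')$. Gradient flow on $N$ labeled points gives (Jacot et al., 2018; Lee et al., 2020)
$$f_t(x)=f_0(x)+\mathbf k(x)^\top\mathbf K^{-1}\big(I-e^{-t\mathbf K/N}\big)(\mathbf y-\mathbf f_0),\tag{2}$$
where $\mathbf K_{ij}=\Theta(x_i,x_j)$, $\mathbf k(x)_i=\Theta(x,x_i)$ and $(\mathbf f_0)_i=f_0(x_i)$. We write $f$ for the trained output in either of two regimes.

- **Regime A (finite sample).** We sample $N=\lfloor n^a\rfloor$ inputs uniformly without replacement, for a fixed noninteger $a>1$. The labels are $u(x_i)$ plus independent Gaussian noise of fixed, possibly zero, variance. We train to convergence and assume $k\ge(\log n)^9$.
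- **Regime B (population loss).** We train on all of $\mathcal X$ with labels $u(x)$, up to any deterministic time $t\in[0,\infty]$. Every $2\le k=o(n)$ is allowed.

### 2.3 Autocorrelation, Filters and Local Search

The autocorrelation and the correlation length of $f$ are
$$\rho=\frac{\langle\tilde f,P\tilde f\rangle}{\|\tilde f\|^2},\qquad \ell=\sum_{t\ge0}\frac{\langle\tilde f,P^t\tilde f\rangle}{\|\tilde f\|^2}.$$
Local search repeatedly moves to the best neighbor and terminates when no neighbor is better. It starts from an arbitrary deterministic $x_0$. As in Anonymous (2026), the quality of a solution is
$$Q(x)=\frac{\bar f-f(x)}{\bar f-\min f}.$$

A *filter* is a vector $\psi\in[-1,1]^k$, acting by $\psi f=\sum_{r\ge1}\psi_r\Pi_rf$. Additive constants and positive rescalings do not affect local search. Hence $\psi_r=1$ gives ordinary local search, and $\psi_r=\lambda_r$ gives search on the neighborhood average $Pf$. We call $\psi_r=(1-\lambda_1)/(1-\lambda_r)$ the *Green filter*, since it gives search on $(I-P)^{-1}\tilde f$. FLS with filter $\psi$ runs local search on $\psi f$ and then continues on $f$. The original FLS uses the neighborhood average.

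## 3 The Value Reached by Local Search

Section 3.1 shows that, for the purposes of local search, a trained network is an interaction model. Section 3.2 constrains all short exchange paths in such a model. Section 3.3 derives the main results.

### 3.1 Trained Networks as Interaction Models

Local search visits very atypical inputs, so a mean-square approximation of $f$ is not enough. We need one that holds along every path. For $|B|=k-1$ and $j\notin B$, let
$$De(B,j)=e(B+j)-\frac1{n-k+1}\sum_{j'\notin B}e(B+j').$$
A *path* is a sequence $x_0,\dots,x_T$ of successive neighbors. We write $B_t=x_{t-1}\cap x_t$ and $x_t=B_t+j_t$. Step $t$ is *fresh* if $j_t\notin x_0\cup\dots\cup x_{t-1}$. For an integer $M\ge1$, let $\mathcal L_M$ consist of the linear functionals
$$e(x)-\bar e,\qquad\sum_{i\in x}De(x-i,i),\qquad\sum_{t\text{ fresh}}De(B_t,j_t),\tag{3}$$
over all $x\in\mathcal X$ and all paths of length at most $Mk$, from any start. Define the seminorm
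$$\|e\|_M=\frac1v\max_{L\in\mathcal L_M}|Le|+\sqrt{k\langle e,(I-P)e\rangle}.$$
A random function $e$ is *negligible* if $\|e\|_M=o(1)$ for every fixed $M$.

**Lemma 1** *In either regime, there is a tame interaction model $F$, with $w_1$ bounded away from zero, such that $\psi f-\sum_{r\ge1}\psi_rF_r$ is negligible for every filter $\psi$. In Regime A, $F_r$ is the order-$r$ part of the target for $r<a$, and of the initialization for $r>a$.*

That kernel regression learns the degrees below $a$ is known in mean square (Ghorbani et al., 2021). Lemma 1 gives the uniform version that optimization requires. Its proof is in Appendix B.1.

### 3.2 The Cost of an Exchange Path

Let $F$ be tame, let $\psi$ be a filter, and set $H=\sum_{r\ge1}\psi_rF_r$. The marginal value $\varphi^H(B,j)=H(B+j)-H(B)$ has variance $\gamma=k^{-1}\sum_rr\psi_r^2w_r$. Put
$$b=\sqrt{2\Lambda\gamma},\qquad\kappa=b/\gamma,\qquad\Phi^H=\sum_{t\text{ fresh}}\varphi^H(B_t,j_t).$$
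When $k\gamma$ is bounded away from zero, $b$ has order $v/k$ and $\kappa$ has order $v$. We state the next lemma for maximization, which is equivalent by symmetry.

**Lemma 2** *Suppose that $k\gamma$ is bounded away from zero.*

*(i) If $e$ is negligible, then $\max_jD(H+e)(B,j)\ge b-o(v/k)$, uniformly in $B$.*

*(ii) Fix $M$, $r\ge1$ and $s\in\mathbb R$. Uniformly over paths from $x_0$ of length $T\le Mk$, with $m$ denoting the number of fresh steps,*
$$\Phi^H+sF_r(x_T)\le mb+\kappa w_r\big((s\psi_r)_++s^2/2\big)+o(v).$$

By part (i), every fresh element chosen by local search has marginal value about $b$ or more. Such a value has probability about $k/n$, so it uses up all the freedom available in choosing the element. Part (ii) shows that no freedom remains to make anything else atypical. The marginal value must therefore be divided among the interaction orders in the most likely way. The proof is in Appendix B.2.

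### 3.3 Performance of Ordinary and Filtered Local Search

**Theorem 1** *In either regime, there is a constant $C$ such that, for every fixed $M$, the solution $x$ reached by local search on $f$ after $Mk$ steps, or at termination if earlier, satisfies w.h.p.*
$$\left|Q(x)-\frac1{\sqrt{k(1-\rho)}}\right|\le\frac C{\sqrt M}.$$
*If $k$ is fixed and the target's weight of order two is bounded away from zero, then the terminal solution satisfies $Q(x)=1/\sqrt{k(1-\rho)}+o(1)$.*

The proof shows that $k(1-\rho)$ is asymptotically the mean interaction order, which is bounded. Local search is therefore a constant-factor approximation. In Regime A, $\rho$ tends to one, yet the mean order stays bounded away from one. What determines performance is the rate at which $\rho$ approaches one.

Theorem 1 is the case $\psi_r=1$ of the next result. Define
$$q_\psi=\frac{\langle\tilde f,\psi f\rangle}{\|\tilde f\|\sqrt{k\langle\psi f,(I-P)\psi f\rangle}}.$$

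**Theorem 2** *In either regime, let $\psi$ be a filter with $|\psi_1|$ bounded away from zero.*

*(i) There is a constant $C$ such that, for every fixed $M$, the solution $x$ reached by local search on $\psi f$ after $Mk$ steps, or at termination if earlier, satisfies $|Q(x)-q_\psi|\le C/\sqrt M$ w.h.p.*

*(ii) If $k$ is fixed, and $|\psi_2|$ and the target's weight of order two are bounded away from zero, then the terminal solution satisfies $Q(x)=q_\psi+o(1)$.*

Here $Q$ is always measured on the unfiltered network. Lemma 2 caps the contribution of each interaction order, and approximate local optimality forces all the caps to be attained. For part (ii), a change of measure shows in addition that the search makes few fresh steps. The proofs are in Appendices B.3 and B.4.

## 4 The Best Filter

Theorem 2 reduces the design of a filter to a quadratic problem. Write $q_{\rm LS}=1/\sqrt{k(1-\rho)}$.

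**Theorem 3**

*(i) Every filter has $q_\psi\le\sqrt{\ell/k}$, with equality for the Green filter. FLS with the Green filter and a first phase of $Mk$ steps has quality at least $\sqrt{\ell/k}-C/\sqrt M$ w.h.p. In Regime A, $\sqrt{\ell/k}\ge q_{\rm LS}+c$ w.h.p. for a constant $c>0$.*

*(ii) Let $k\ge3$ be fixed, and let the target's weight of order two be bounded away from zero. There is $c>0$ such that w.h.p., if $\rho\ge1/2$, the original FLS exceeds ordinary local search in quality by at least $c$. Here all searches run to termination.*

*(iii) If $k\to\infty$, the original FLS with $Mk$ steps per phase has quality within $C/\sqrt M$ of $q_{\rm LS}$ w.h.p.*

The proof is in Appendix B.5. The Green filter can improve performance by an arbitrarily large factor. If $F$ has equal weights on orders $1$ and $p$ and no others, ordinary local search reaches $\sqrt{2/(p+1)}$, while the Green filter reaches $\sqrt{(p+1)/(2p)}>1/\sqrt2$.

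The Green filter can be evaluated in polynomial time. The series $(I-P)^{-1}\tilde f=\sum_tP^t\tilde f$ can be truncated after $O(k^2\log n)$ terms and estimated, up to an irrelevant constant, by sampling random walks. The proof of Theorem 2(i) tolerates an error of $o(v/k)$ in every value.

By Lemma 1, the Green-filtered network is close to $\sum_{\emptyset\ne S\subseteq x}\xi_S/|S|$. This is the potential of Hart & Mas-Colell (1989), whose increments are Shapley values. The best filter thus scores an element by its Shapley value instead of its marginal value. Guiding local search by an auxiliary potential is known as non-oblivious local search (Khanna et al., 1998), and a related potential is used in submodular maximization (Filmus & Ward, 2014).

## 5 Conclusion

For the networks studied here, autocorrelation determines the value reached by local search, and the correlation length determines the value reached under the best filter.

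Several questions remain. For growing $k$, we do not rule out further gains after far more than $k$ steps. We assume Gaussian targets and infinite width, and we reach the proportional regime $k=\alpha n$ only in the limit of small $\alpha$. The error terms vanish slowly, so the formulas should not be read as numerical predictions for small $n$. Finally, the Green filter is optimal among fixed filters for the first phase. It is not optimal among all algorithms, since incremental constructions do better on pure Gaussian tensors (Bhamidi et al., 2025). Filters that vary during the search might close this gap.

## A Auxiliary Results

Positive constants $c,C$ do not depend on $n$ or $M$, while $C_M$ may depend on $M$. We always take $n$ sufficiently large.

### A.1 Standard Facts

We use the following facts (Ledoux & Talagrand, 1991; Boucheron et al., 2013; Tropp, 2012).

**(G1)** For $K$ centered jointly Gaussian variables of variance at most $\omega^2$, the expected maximum is at most $\omega\sqrt{2\log K}$. The maximum exceeds its mean by more than $\omega\sqrt{2y}$ with probability at most $e^{-y}$.

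**(G2)** If $e,F$ are centered Gaussian vectors with $\operatorname{Cov}e\preceq\operatorname{Cov}F$, then $\mathbb E\|e\|\le\mathbb E\|F\|$ for every seminorm. For standard Gaussians $\zeta_i$, random signs $\epsilon_i$ and vectors $z_1,\dots,z_N$, we have $\mathbb E\|\sum\zeta_iz_i\|\le C\sqrt{\log 2N}\,\mathbb E\|\sum\epsilon_iz_i\|$.

**(G3)** Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most one, and suppose the sum has mean $\mu I$. Its least eigenvalue is below $\mu/2$ with probability at most $de^{-\mu/8}$. Its largest eigenvalue exceeds $y\ge e\mu$ with probability at most $d(e\mu/y)^y$.

We also use the harmonic analysis of $\mathcal X$ (Delsarte, 1978). Polynomials of degree at most $r$ span $\mathcal E_0\oplus\dots\oplus\mathcal E_r$. The kernels $G_r(x,x')=|\mathcal X|(\Pi_r)_{xx'}/d_r$ span the kernels that depend only on the overlap $\mathsf o=|x\cap x'|$. They satisfy $|G_r|\le G_r(x,x)=1$ and, for uniform $X$,
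$$\mathbb E\,G_r(x,X)G_s(x',X)=\mathbf 1\{r=s\}\,G_r(x,x')/d_r.\tag{4}$$
As a function of the overlap, $G_r(\mathsf o)={}_3F_2(-r,r-n-1,\mathsf o-k;-k,k-n;1)$. Taking differences term by term gives
$$G_r(\mathsf o+1)-G_r(\mathsf o)=(1-\lambda_r)\,G'_{r-1}(\mathsf o),\tag{5}$$
where $G'$ is the corresponding kernel for the parameters $(n-2,k-1)$. Since $k\le n/4$, the dimensions $d_r$ increase with $r$.

### A.2 Auxiliary Lemmas

For an interaction model $F$, let $m_2=\sum_rr^2w_r$. The marginal value $\varphi^F(B,j)$ is the sum of $\xi_S$ over the sets $S$ with $j\in S\subseteq B+j$. Different fresh steps of a path therefore involve disjoint families of sets $S$, and their marginal values are independent.

**Lemma 3** *Let $V\subseteq[n]$ with $|V|\le(M+1)k$. Over the paths of length at most $Mk$ that stay in $V$, we have $\mathbb E\max|\Phi^F|\le C_M\sqrt{km_2}$.*

**Proof.** We approximate each path at dyadic time scales. For $l\ge0$, cut the times $1,\dots,Mk$ into at most $2^l$ consecutive blocks of length at most $\lceil Mk2^{-l}\rceil$. Let $A_t$ be the intersection of the sets $B_s$ over the steps $s$ in the block of $t$. Then $|B_t\setminus A_t|\le Mk2^{-l}$. Set
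$$\Phi_l=\sum_{t\text{ fresh}}\big(F(A_t+j_t)-F(A_t)\big).$$
Thus $\Phi_l=\Phi^F$ once $2^l\ge Mk$, and $\operatorname{Var}\Phi_0\le Mm_2$.

An interaction that appears in $\Phi^F-\Phi_l$ at step $t$ contains both $j_t$ and an element of $B_t\setminus A_t$. Hence
$$\operatorname{Var}(\Phi^F-\Phi_l)\le Mk\cdot Mk2^{-l}\sum_rw_r\frac{r(r-1)}{k(k-1)}\le2M^2m_22^{-l}.$$

The variable $\Phi_l$ is determined by the first set $A_t$, the symmetric differences between the sets $A_t$ of consecutive blocks, and the fresh elements of each block. The last two items are encoded by subsets of $[2^l]\times V$ of size at most $4Mk$. There are thus at most $e^{C_Mk(l+1)}$ different variables $\Phi_l$. Applying (G1) to $\Phi_0$ and to each $\Phi_{l+1}-\Phi_l$ gives the bound $C_M\sqrt{km_2}\sum_l\sqrt{(l+1)2^{-l}}$. □

**Lemma 4** *If $e$ is centered Gaussian with $\operatorname{Cov}e\preceq\operatorname{Cov}F$, then $\mathbb E\|e\|_M\le C_M\sqrt{m_2}$, and $\operatorname{Var}(Le)\le C_Mm_2$ for every $L\in\mathcal L_M$.*

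**Proof.** By (G2), we may take $e=F$. Write $DF(B,j)=\varphi^F(B,j)-\bar\varphi(B)$. The average $\bar\varphi(B)$ has variance at most $m_2/(k(n-k+1))$, and there are at most $e^{k(\Lambda+1)}$ sets $B$. By (G1),
$$\mathbb E\max_Bk|\bar\varphi(B)|\le Cv\sqrt{\alpha m_2}.\tag{6}$$
We may therefore replace $DF$ by $\varphi^F$ in (3), for both claims.

The variables $F(x)-\bar F$ and $\sum_{i\in x}\varphi^F(x-i,i)=\sum_rrF_r(x)$ have variance at most $m_2$, so (G1) bounds their maxima. The path sums have variance at most $Mm_2$. For their maximum, we combine Lemma 3, the concentration bound in (G1), and a union bound over the at most $e^{C_Mk\Lambda}$ sets $V$. Finally, $\mathbb E\,k\langle F,(I-P)F\rangle=\sum_rrw_r\le m_2$. □

**Lemma 5** *Let $F$ be tame and let $W=\sum_{r\ge1}w_r$.*

*(i) For every filter $\psi$, the function $\psi F-\sum_{r\ge1}\psi_rF_r$ is negligible. For fixed $k$, its variance at each point is $O(1/n)$.*

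*(ii) $\sum_{r\ge1}r\,\big|\|\Pi_rF\|^2-w_r\big|=o(1)$.*

*(iii) $\max F-\bar F=(\sqrt W+o(1))v$.*

**Proof.** The covariance of $F_r$ is $w_rJ_r$, where $J_r=\binom{\mathsf o}r/\binom kr$. This kernel is positive semidefinite, has degree $r$ and has unit diagonal. Hence $J_r=\sum_{s\le r}\pi_{rs}G_s$ for a probability vector $(\pi_{rs})_s$. Evaluating at a pair of neighbors gives $r/k=\sum_s\pi_{rs}(1-\lambda_s)$. By (1), $\sum_ss\pi_{rs}\ge r(1-\alpha)$. Therefore
$$1-\pi_{rr}\le r\alpha,\qquad\text{and}\qquad G_r\preceq2J_r\ \text{ for each fixed }r.\tag{7}$$

*Part (i).* Fix $R$ and set $\psi_0=0$. The function $\sum_{r\le R}(\psi F_r-\psi_rF_r)$ has covariance
$$\sum_{r\le R}w_r\sum_{s<r}\pi_{rs}(\psi_s-\psi_r)^2G_s\preceq C(R)\,\alpha\sum_{s\le R}J_s.$$
It is negligible by Lemma 4, and taking $R=k$ gives the claim for fixed $k$. Both $\sum_{r>R}\psi F_r$ and $\sum_{r>R}\psi_rF_r$ have covariance dominated by that of $\sum_{r>R}F_r$. By Lemma 4 and tameness, their expected seminorms tend to zero as $R\to\infty$, uniformly in $n$.

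*Part (ii).* The variable $\|\Pi_rF\|^2$ is distributed as $\omega_r\chi^2_{d_r}/d_r$, where $\omega_r=\sum_{s\ge r}w_s\pi_{sr}=w_r+O(\alpha)$ by (7). This handles each fixed $r$. The remaining terms are controlled by $\sum_{r>R}r\omega_r\le\sum_{s>R}sw_s$.

*Part (iii).* We may drop the constant $F_0$, and $\bar F$ is bounded in probability. The upper bound follows from (G1). For the lower bound, note that $J_r\le J_1$ entrywise for $r\ge1$, with equality on the diagonal. By Slepian's inequality, $\max F$ stochastically dominates the maximum of the linear model with weight $W$. That maximum is $\sqrt{W/k}$ times the sum of the $k$ largest of $n$ independent standard Gaussians. The $k$th largest is $(1+o(1))\sqrt{2\Lambda}$. □

## B Omitted Proofs

### B.1 Proof of Lemma 1

**The kernels.** For a Gaussian pair of common variance $q$, Mehler's formula writes $\mathbb E[\sigma(U)\sigma(V)]$ as a power series in their correlation. Its coefficients are the squared Hermite coefficients of $\sigma(\sqrt q\,\cdot)$ (Daniely et al., 2016). Its second derivative at one is finite because $\sigma''$ is bounded. The same holds for $\sigma'$. Sums, products and compositions preserve these properties.

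Thus $\Sigma$ and $\Theta$ each have the form $\sum_sc_s(\mathsf o/k)^s$, with coefficients independent of $n$ and $\sum_ss^2c_s<\infty$. All $c_s$ are positive, because $\beta>0$ and $\sigma$ has infinitely many nonzero Hermite coefficients.

Now $(\mathsf o/k)^s$ is the probability that $s$ uniform draws from $x$ all lie in $x'$. Conditioning on the number of distinct draws writes it as a convex combination of the $J_r$ with $r\le s$. For $s\le k$, the weight of $J_s$ is at least $s!/s^s$. We may therefore realize $f_0$ as a tame interaction model whose weight of each fixed order $r\le k$ is bounded away from zero. Likewise, $\Theta$ is the covariance of such a model. By (7),
$$\Theta=\sum_r\theta_rG_r,\qquad\sum_r(1+r^2)\theta_r\le C,$$
and $\theta_r$ is bounded away from zero for each fixed $r\le k$.

**Regime B.** Equation (2) gives $\Pi_rf=\tau_r\Pi_rf_0+(1-\tau_r)\Pi_ru$, where $\tau_r=e^{-t\theta_r/d_r}$. Apply Lemma 5(i) to $f_0$ and to $u$. The claim follows with $F_r=\tau_r(f_0)_r+(1-\tau_r)u_r$.

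**Regime A: decomposition.** Let $p=\lfloor a\rfloor\ge1$. Superscripts $\le$ and $>$ denote the parts in the eigenspaces with $r\le p$ and $r>p$. Put $g=u-f_0$ and $\mathbf c=\mathbf K^{-1}(\mathbf y-\mathbf f_0)$. Then
$$f=u^\le+f_0^>+e_1+e_2,\qquad e_1=\sum_i\mathbf c_i\Theta^\le(\cdot,x_i)-g^\le,\qquad e_2=\sum_i\mathbf c_i\Theta^>(\cdot,x_i).$$
Lemma 5(i) handles $u^\le+f_0^>$. It remains to show that $\psi e_1$ and $\psi e_2$ are negligible. Since $N^2/|\mathcal X|\to0$, we may take the training inputs to be independent.

**Gram matrices.** The values at $x$ of an orthonormal basis of $\mathcal E_r$ form a vector of squared length $d_r$, with second-moment matrix $I$ when $x$ is uniform. Let $R=\lceil2a\rceil$. Since $p<a<p+1$, (G3) gives the following two statements w.h.p.

- Every $z\in\mathcal E_0\oplus\dots\oplus\mathcal E_p$ satisfies $\sum_iz(x_i)^2\ge N\|z\|^2/2$.
- For $p<r\le R$, the Gram matrix of $G_r$ on the training inputs has norm at most $C\log n$.

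For higher levels, we use the second-moment argument of Anonymous (2026). By (4), the off-diagonal part of the Gram matrix of $\sum_{r>R}\theta_rG_r$ has expected squared Frobenius norm at most $CN^2/d_{R+1}=o(1)$. The same holds for the corresponding part of the covariance of $g$.

Condition on training inputs for which these bounds hold. The Gram matrix of $\Theta^>$ satisfies $cI\preceq\mathbf K^>\preceq C(\log n)I$. Let $\boldsymbol\delta_i$ be $g^>(x_i)$ plus the label noise, so that $\operatorname{Cov}\boldsymbol\delta\preceq C(\log n)I$. The vector $(g^\le(x_i))_i$ has covariance at most $C\mathbf K^\le$. Hence $\operatorname{Cov}(\mathbf y-\mathbf f_0)\preceq C(\log n)\mathbf K$, and the centered Gaussian vector $\mathbf c$ satisfies
$$\operatorname{Cov}\mathbf c\preceq C(\log n)\mathbf K^{-1}\preceq C(\log n)I.\tag{8}$$

**The low-degree error.** The values of $e_1$ on the training inputs are $\boldsymbol\delta-\mathbf K^>\mathbf c$, whose covariance is at most $C(\log n)^3I$. By the first Gram bound, the coefficients of $e_1$ in an orthonormal basis have covariance at most $CN^{-1}(\log n)^3I$. Using (7),
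$$\operatorname{Cov}(\psi e_1)\preceq\frac{C(\log n)^3}N\sum_{r\le p}d_rG_r\preceq o(1)\sum_{r\le p}J_r.$$
Lemma 4 shows that $\psi e_1$ is negligible.

**The high-degree error.** Write $\psi e_2=\sum_i\mathbf c_i\chi(\cdot,x_i)$, where $\chi=\sum_{r>p}\psi_r\theta_rG_r$. By (4) and (8), the conditional expectation of $k\langle\psi e_2,(I-P)\psi e_2\rangle$ is at most $CN\log n/d_{p+1}=o(1)$.

For $L\in\mathcal L_M$ and uniform $X$, let $Z_L=L\chi(\cdot,X)$. By (4) and the variance bound in Lemma 4,
$$\mathbb EZ_L^2=\sum_{r>p}\frac{\psi_r^2\theta_r^2}{d_r}(L\otimes L)G_r\le\frac C{d_{p+1}}(L\otimes L)\Theta\le\frac{C_M}{d_{p+1}}.\tag{9}$$
We next prove the tail bound
$$\mathbb P\big(|Z_L|>C_My/k\big)\le n^3e^{-y},\qquad y\ge1.\tag{10}$$

Let $\nabla\chi(\mathsf o)=\chi(\mathsf o+1)-\chi(\mathsf o)$. Applying (5) twice gives $|\nabla^2\chi|\le Ck^{-2}\sum_rr^2\theta_r\le C/k^2$. Since $p\ge1$, (5) also shows that $\nabla\chi$ has mean zero under the overlap law for the parameters $(n-2,k-1)$. The function $\chi$ has mean zero under the overlap law for $(n,k)$. Both laws have mean $\alpha k+O(1)$ and variance at most $k$. It follows, in turn, that
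$$|\nabla\chi(\mathsf o)|\le\frac{C(|\mathsf o-\alpha k|+\sqrt k)}{k^2},\qquad|\chi(\mathsf o)|\le\frac{C(|\mathsf o-\alpha k|+\sqrt k)^2}{k^2}.\tag{11}$$
With $\mathsf o_B=|B\cap X|$, the definition of $D$ gives
$$D\chi(\cdot,X)(B,j)=\Big(X_j-\alpha+\frac{\mathsf o_B-\alpha(k-1)}{n-k+1}\Big)\nabla\chi(\mathsf o_B).\tag{12}$$

In these expressions, we may replace $X$ by independent Bernoulli$(\alpha)$ coordinates. This costs a factor $n+1$ in probability, because such coordinates sum to $k$ with probability at least $1/(n+1)$. By Hoeffding's inequality, outside an event of probability $C_Mke^{-y}$, all the overlaps involved in $L$ are within $C\sqrt{yk}$ of $\alpha k$. Then each factor $\nabla\chi$ is at most $C\sqrt y\,k^{-3/2}$ in absolute value, and the fractions in (12) contribute at most $C_My/n$ in total. We treat the three functionals in (3) separately.

- The first is at most $Cy/k$ by (11).
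- In the second, the overlaps $\mathsf o_{x-i}$ differ from each other by at most one. Replacing the factors $\nabla\chi$ by a common one costs $C/k$. What remains is $|x\cap X|-\alpha k$ times that factor, which is at most $Cy/k$.
- In the third, $\sum_{t\text{ fresh}}(X_{j_t}-\alpha)\nabla\chi(\mathsf o_{B_t})$ is a martingale sum, because $B_t$ contains only earlier elements. Truncate its predictable factors at $C\sqrt y\,k^{-3/2}$. Azuma's inequality then bounds it by $C_My/k$, except with probability $2e^{-y}$.

This proves (10).

Set $\nu=\sqrt k(\log n)^3$. Since $k\ge(\log n)^9$, we have $\nu/k\le(\log n)^{-3/2}$. We use (9) where $\nu|Z_L|\le1$ and integrate (10) elsewhere, obtaining
$$\mathbb E\cosh(\nu Z_L)\le1+C_M\nu^2/d_{p+1}+1/N.$$
As $|\mathcal L_M|\le n^{C_Mk}$, the exponential-moment bound for a maximum gives
$$\mathbb E\max_L\Big|\sum_i\epsilon_iL\chi(\cdot,x_i)\Big|\le\frac{C_M}\nu\Big(k\log n+\frac{N\nu^2}{d_{p+1}}\Big)\le\frac{C_M\sqrt k}{(\log n)^2}.$$
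By (8) and (G2), replacing the signs by $\mathbf c$ costs a factor $C\log n$ on the event where the Gram bounds hold. Hence $\max_L|L\psi e_2|=o(v)$. □

### B.2 Proof of Lemma 2

*Part (i).* Fix $\varepsilon\in(0,1)$. For each $B$, the variables $\varphi^H(B,j)$ are independent $\mathcal N(0,\gamma)$. Each exceeds $(1-\varepsilon)b$ with probability at least $e^{-(1-\varepsilon)\Lambda}$, so the expected number that do is at least $ke^{\varepsilon\Lambda}/2$. By the Chernoff bound, fewer than $k$ do with probability at most $\exp(-ke^{\varepsilon\Lambda}/16)$. There are at most $e^{k(\Lambda+1)}$ sets $B$, so w.h.p. every $B$ has $k$ such elements.

These $k$ elements can be inserted successively along a path whose steps are all fresh and all have $B_t=B$. The average of $De(B,j)$ over them is therefore $o(v/k)$. By (6), $DH$ and $\varphi^H$ differ uniformly by $o(v/k)$. So one of these elements satisfies $D(H+e)(B,j)\ge(1-\varepsilon)b-o(v/k)$. Since $\varepsilon$ is arbitrary, the claim follows.

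*Part (ii).* For a given path, $\operatorname{Var}\Phi^H=m\gamma$. Each $r$-subset of $x_T$ appears in at most one fresh step, so $\operatorname{Cov}(\Phi^H,F_r(x_T))$ lies between $0$ and $\psi_rw_r$. Thus
$$\operatorname{Var}\big(\Phi^H+sF_r(x_T)\big)\le\omega_m^2:=m\gamma+2(s\psi_r)_+w_r+s^2w_r,$$
and $\omega_m$ is bounded for fixed $M$ and $s$.

We group the paths by the set $V=x_0\cup\dots\cup x_T$, which has $k+m$ elements. Within one group, the expected maximum is $O(\sqrt k)$, by Lemma 3 and by (G1) applied to the at most $2^{|V|}$ endpoints. For given $m$, the number of groups is at most $\binom nm\le e^{m\Lambda+k}$, since $m\log(ek/m)\le k$.

Apply (G1) in each group with $y=m\Lambda+k\sqrt\Lambda$. The total failure probability is at most $(Mk+1)e^{k-k\sqrt\Lambda}=o(1)$. Hence, uniformly,
$$\Phi^H+sF_r(x_T)\le\omega_m\sqrt{2m\Lambda}+o(v).$$
Finally, $\omega_m\sqrt{2m\Lambda}=\kappa\,\omega_m\sqrt{m\gamma}\le\kappa(m\gamma+\omega_m^2)/2$, and $\kappa\gamma=b$. □

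### B.3 Proof of Theorem 2(i)

Replacing $f$ and $F$ by their negatives, we consider maximization. By Lemma 1, $h=\psi f=H+e$ with $e$ negligible, and $k\gamma\ge\psi_1^2w_1\ge c$. All sums over $r$ below start at $r=1$. Lemmas 1 and 5, together with (1), give
$$q_\psi=\frac{\kappa\sum_r\psi_rw_r}{v\sqrt W}+o(1),\qquad\max f-\bar f=(\sqrt W+o(1))v.\tag{13}$$
Let $x_0,\dots,x_T$ be the run, with $T\le Mk$.

**Each order is capped.** At every step, $j_t$ maximizes $h(B_t+j)$ over $j\notin B_t$. By Lemma 2(i), negligibility and (6), every initial segment of the run satisfies $\Phi^H\ge mb-o(v)$. Lemma 2(ii) then gives, for fixed $r$ and $s$ and uniformly in $t$,
$$sF_r(x_t)\le\kappa w_r\big((s\psi_r)_++s^2/2\big)+o(v).\tag{14}$$
Divide by $|s|$ and let $s\to0$ from either side. This shows that $F_r(x_t)$ is within $o(v)$ of the interval between $0$ and $\kappa\psi_rw_r$. Write the nearest point of that interval as $\kappa\psi_rw_rz_r(t)$, with $z_r(t)\in[0,1]$.

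For deterministic $|c_r|\le r$, (G1) gives $\mathbb E\max_x|\sum_{r>R}c_rF_r(x)|\le Cv(\sum_{r>R}r^2w_r)^{1/2}$. By tameness, we may therefore sum over all orders:
$$\sum_rc_rF_r(x_t)=\kappa\sum_rc_r\psi_rw_rz_r(t)+o(v).\tag{15}$$

**The caps are attained.** The range of $h$ is at most $Cv$ w.h.p. There is thus a time $t\le T$ at which no exchange gains more than $Cv/(Mk)$. For every $i\in x_t$, Lemma 2(i) gives
$$Dh(x_t-i,i)\ge b-\frac{Cv}{Mk}-o(v/k).$$
Summing over $i$, and using negligibility and (6), we obtain
$$\sum_rr\psi_rF_r(x_t)\ge kb-Cv/M-o(v).$$
Since $kb=\kappa\sum_rr\psi_r^2w_r$, equation (15) with $c_r=r\psi_r$ yields
$$\sum_r\psi_r^2w_r\big(1-z_r(t)\big)\le\sum_rr\psi_r^2w_r\big(1-z_r(t)\big)\le C/M+o(1).$$
The search is monotone, so $h(x_T)\ge h(x_t)$. By (15) with $c_r=\psi_r$, the bound on the leftmost sum also holds at time $T$.

**Conclusion.** Cauchy–Schwarz now gives $|\sum_r\psi_rw_r(1-z_r(T))|\le C/\sqrt M+o(1)$. By (15) with $c_r=1$,
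$$\Big|f(x_T)-\bar f-\kappa\sum_r\psi_rw_r\Big|\le Cv/\sqrt M+o(v).$$
Together with (13), this proves the claim. □

### B.4 Proof of Theorem 2(ii)

Here $k$ is fixed, so we are in Regime B. We keep the notation of Appendix B.3. The function $h$ is centered Gaussian, and the assumptions give $\operatorname{Cov}h\succeq c(G_1+G_2)$. In particular, ties have probability zero. By Lemma 5(i), $Dh(B,j)-\varphi^H(B,j)$ has variance $O(1/n)$.

Let $m_0=\lceil\Lambda^{2/3}\rceil$. We first extend (14) to runs with at most $m_0$ fresh steps and any number of other steps. We then show that the whole run is of this kind.

**A sharper path bound.** A *record* is a possible sequence $(B_1,j_1),\dots,(B_m,j_m)$ of fresh steps from $x_0$, with $m\le m_0$, together with a label. The label is either a $k$-subset of $x_0\cup\{j_1,\dots,j_m\}$ or a subset of $[m]$. Each $B_l$ consists of earlier elements, so there are at most $\exp(m\Lambda+Cm_0\log\Lambda)$ records of length $m$.

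Attach to each record a centered variable $Y$, jointly Gaussian with $F$. A union bound, followed by the inequality used at the end of Appendix B.2, shows that w.h.p. every record satisfies
$$\Phi^H+Y\le\sqrt{2(m\Lambda+Cm_0\log\Lambda)\operatorname{Var}(\Phi^H+Y)}\le mb+\kappa\Big(\operatorname{Cov}(\Phi^H,Y)+\tfrac12\operatorname{Var}Y\Big)+\frac{Cm_0\log\Lambda}{\sqrt\Lambda}.$$
Each $\varphi^H(B,j)$ exceeds $\sqrt{2\gamma(\Lambda-3\log\Lambda)}$ with probability at least $c\Lambda^{5/2}/n$. Hence w.h.p. $\max_j\varphi^H(B,j)\ge b-C\log\Lambda/\sqrt\Lambda$ for all $B$. Also, $|Dh-\varphi^H|\le n^{-1/3}$ uniformly w.h.p. The records produced by the search therefore satisfy, for every label,
$$Y\le\kappa\Big(\operatorname{Cov}(\Phi^H,Y)+\tfrac12\operatorname{Var}Y\Big)+\frac{Cm_0\log\Lambda}{\sqrt\Lambda}.\tag{16}$$

The last term is $o(v)$. Taking $Y=sF_r(x)$, where $x$ is the label, recovers (14). At termination no exchange gains anything, so the argument of Appendix B.3 applies without the terms involving $M$. It thus suffices to prove that w.h.p. the search makes fewer than $m_0$ fresh steps.

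**A perturbation that stops the search.** For $j\notin B$, define
$$\eta_{B,j}(x)=-\mathbf 1\{j\in x\}\,|B\setminus x|=-(k-1)x_j+\sum_{i\in B}x_ix_j.$$
Let $\langle\cdot,\cdot\rangle_h$ be the inner product given by the pseudoinverse of $\operatorname{Cov}h$. This covariance dominates a constant times that of the centered interaction model with $w_1=w_2=1$ and no other weights. Hence any combination of monomials of degrees one and two, once centered, lies in its range. Its squared $h$-norm is at most $C$ times the sum of its squared coefficients.

Set $\Delta_{B,j}=\langle h,\tilde\eta_{B,j}\rangle_h$, so that $\operatorname{Cov}(\Delta_{B,j},h(x))=\tilde\eta_{B,j}(x)$. For a record, write $\eta_l$ and $\Delta_l$ for these objects at $(B_l,j_l)$. The $\eta_l$ involve disjoint sets of monomials, so $\operatorname{Var}\sum_{l\in I}\Delta_l\le Cm_0$ for every $I\subseteq[m]$.

For all $l$ and $l'$, the function $j\mapsto\eta_l(B_{l'}+j)$ equals its value at $j_{l'}$ for all but at most $k$ elements $j$. Indeed, if $l'\le l$, it vanishes at $j_{l'}$ and at every $j\ne j_l$. If $l'>l$, it is constant outside $B_l+j_l$, and $j_{l'}$ lies outside this set. Consequently,
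$$\operatorname{Cov}\big(\Delta_l,Dh(B_{l'},j_{l'})\big)=D\eta_l(B_{l'},j_{l'})=O(1/n).$$

Apply (16) to $Y=\sqrt{\log\Lambda/\Lambda}\,\sum_{l\in I}\Delta_l$, where $I$ is the label. The covariance term is $O(m_0^2n^{-1/2})$. Choosing $I=\{l:\Delta_l>0\}$ shows that w.h.p. the records of the search satisfy
$$\sum_l(\Delta_l)_+\le m_0\zeta/2,\qquad\text{where }\zeta=C\sqrt{\log\Lambda}.\tag{17}$$

**Change of measure.** Let $\pi$ be a path from $x_0$ whose last step $(B,j)$ is fresh. Let $E_\pi$ be the set of objectives $h$ for which the search begins with $\pi$, every exchange at the end of $\pi$ gains less than one, and $\Delta_{B,j}\le\zeta$.

If $h\in E_\pi$, then the search on $h+\tilde\eta_{B,j}$ follows $\pi$ and terminates there. It follows $\pi$ because $\eta_{B,j}$ is nonpositive and vanishes on $\pi$. At the endpoint $B+j$, the neighbors containing $j$ have been lowered by one. The other neighbors have the form $B+j'$, and they were already worse than $B+j$.

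The formula for a shifted Gaussian density now gives
$$\mathbb P(\text{the entire run is }\pi)\ge\mathbb E\Big[\mathbf 1\{h\in E_\pi\}\,e^{-\Delta_{B,j}-\|\tilde\eta_{B,j}\|_h^2/2}\Big]\ge ce^{-\zeta}\,\mathbb P(h\in E_\pi).$$
The events on the left are disjoint. The expected number of paths $\pi$ with $h\in E_\pi$ is therefore at most $Ce^\zeta=\Lambda^{o(1)}$.

Suppose that the search makes at least $m_0$ fresh steps. By (17), at least half of the first $m_0$ have $\Delta_l\le\zeta$. The range of $h$ is at most $C\sqrt\Lambda$ w.h.p., so at most $C\sqrt\Lambda$ steps gain one or more. Thus $h\in E_\pi$ for at least $m_0/3$ paths $\pi$. By Markov's inequality, this has probability $o(1)$. □

### B.5 Proof of Theorem 3

Let $\mu_r=\|\Pi_rf\|^2/\|\tilde f\|^2$ for $r\ge1$. Then
$$\rho=\sum_r\mu_r\lambda_r,\qquad\ell=\sum_r\frac{\mu_r}{1-\lambda_r},\qquad q_\psi=\frac{\sum_r\mu_r\psi_r}{\sqrt{k\sum_r\mu_r\psi_r^2(1-\lambda_r)}}.$$

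*Part (i).* Cauchy–Schwarz gives $q_\psi\le\sqrt{\ell/k}$, with equality when $\psi_r$ is a positive multiple of $1/(1-\lambda_r)$. Theorem 2(i) applies to the first phase of FLS, and the second phase cannot lower the quality. Moreover,
$$\frac{\ell/k}{q_{\rm LS}^2}=\ell(1-\rho)=1+\sum_{r<s}\mu_r\mu_s\frac{(\lambda_r-\lambda_s)^2}{(1-\lambda_r)(1-\lambda_s)}.$$
In Regime A, Lemmas 1 and 5(ii) show that $\mu_1$, $\mu_{\lceil a\rceil}$ and $q_{\rm LS}$ are bounded away from zero w.h.p. By (1), so is the term with $(r,s)=(1,\lceil a\rceil)$.

*Part (ii).* Since $k\ge3$, both $\lambda_1$ and $\lambda_2$ are positive and bounded away from zero. By Theorem 2(ii), the first phase terminates with quality
$$\rho\Big/\sqrt{k\textstyle\sum_r\mu_r\lambda_r^2(1-\lambda_r)}+o(1).$$
Expanding $\lambda^2(1-\lambda)$ around $\rho$ gives
$$\sum_r\mu_r\lambda_r^2(1-\lambda_r)=\rho^2(1-\rho)-\sum_r\mu_r(\lambda_r-\rho)^2(\lambda_r+2\rho-1).$$
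Suppose that $\rho\ge1/2$. Every term of the last sum is at least $-C/n$, since $\lambda_r\ge-1/(n-k)$. One of the terms with $r=1,2$ is at least $c$, because $\mu_1$, $\mu_2$ and $\lambda_1-\lambda_2$ are bounded away from zero w.h.p. The first phase alone therefore exceeds $q_{\rm LS}$ by a constant, and Theorem 1 completes the comparison.

*Part (iii).* If $k\to\infty$, tameness gives $\sum_rr^2(1-\lambda_r)^2w_r\to0$. By Lemmas 1 and 4, both $Pf-F$ and $f-F$ are negligible. Lemma 2(i) thus applies to both phases with $H=\sum_{r\ge1}F_r$.

Together, the two phases form one path of length at most $2Mk$. A sum over the fresh steps of this path that lie in the second phase is a difference of two functionals in $\mathcal L_{2M}$. Hence $\Phi^H\ge mb-o(v)$ on every initial segment, and (15) holds along the whole run with $\psi_r=1$. The rest of Appendix B.3, applied to the second phase, gives the claim. □
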